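# Distributed Edge Learning under Non-Gaussian Sensing Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of learning from sensed data usually take the sensing noise to be Gaussian and regard this choice as conservative. We ask how far the sensing floor rises when the noise keeps its covariance but changes its law. For $d$ features and i.i.d. noise components with an exponential moment, we characterize the minimax ratio to the Gaussian floor. If the learner is not told the law, the ratio is $\Theta(d^{1/k})$, where $k$ is the order of the first non-Gaussian moment. If the learner is told the law, an explicit dither lowers the ratio to $O(\ln d)$. The best coefficient of $\ln d$ is determined, within a factor of 32, by the zero-free region of the moment generating function. For uniform quantization noise the ratio is $(3/\pi^2+o(1))\ln d$. The Gaussian is the only law whose ratio stays bounded.

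## I. Introduction

Edge devices in federated learning (FL) train on data acquired by imperfect sensors. Karbalayghareh, Love, and Brinton [1] model the acquisition error as Gaussian with covariance $\Sigma/(pq)$, where $p$ is the sensing power and $q$ the resolution. They bound its mean-square effect on a sample gradient by $\kappa/(pq)$, where $\kappa$ is a noise-gradient alignment coefficient.

Real sensors also produce quantization error, shot noise, and impulsive noise. Both [1, Remark 1] and the journal version [2, Remark 2] justify the Gaussian model as the worst case at a given variance, and [1] concludes that its floors are safe for other noises. Gaussian noise is indeed the worst for channel capacity [3], and it gives very slow deconvolution rates in fixed dimension [4]. Whether it is the worst for the sensing floor has, to our knowledge, not been examined.

In this work, we fix the sensitivity of the loss to Gaussian noise and compute the floor under another law $\nu$ of equal variance. Let $\Pi_d$ be the minimax floor divided by $\kappa/(pq)$.

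1. For a learner that is not told whether the noise is Gaussian or $\nu$, we have $\Pi_d=\Theta(d^{1/k})$, where $k$ is the order of the first non-Gaussian moment (Theorem 1). Uncorrected training attains this order, and it incurs this order even when $\nu$ is known.
2. For a learner that knows $\nu$, we have $1/(32\Lambda)\le\limsup \Pi_d/\ln d\le 1/\Lambda$, where $\Lambda$ is the size of the largest ellipse of a fixed shape on which the moment generating function is finite and nonzero (Theorem 2). The upper bound is asymptotically exact for uniform and binary noise. Poisson noise gives $\Theta(\ln d/(\ln\ln d)^2)$.
3. For Gaussian noise $\Pi_d\to1$, and for every other law $\Pi_d$ is unbounded (Theorem 2 and Corollary 1). In this sense the Gaussian is the unique best case.

The closest earlier work is that of Lou, Bresler, and Pananjady [5]. They convert Laplace, Erlang, and uniform location models into other models by inverting the noise with a signed kernel. In particular, they turn Laplace noise into nearly Gaussian noise with logarithmic variance inflation. Our dither shares the inversion idea and has their constant in the Laplace case. It applies to every law with an exponential moment, and our converses apply to all learners. Chen and Niles-Weed [6] found the decay rate of relative entropy under Gaussian smoothing for sub-Gaussian laws, and we use a version for exponential tails. Our converses borrow parity encoding from wiretap coding [7] and statistical zero knowledge [8], the planted spike from sparse detection [9], and the Gaussian smoothing of a test from [10].

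Communication is taken to be ideal. The devices share one sensing configuration, except in Corollary 2.

## II. System Model

A server coordinates $N$ devices. Device $n$ has clean signals drawn i.i.d. from a law $P_n$ on $\mathbb R^d$. Here $d$ is the feature dimension, written $d_u$ in [1], and the model dimension is arbitrary. With nonnegative weights $w_n$ summing to one, the objective is

$$F(\theta)=\sum_{n=1}^N w_nF_n(\theta),\qquad F_n(\theta)=\mathbb E_{s\sim P_n}f(\theta,s).$$

Each device senses $D$ samples. An output $\hat\theta$ is $\epsilon$-stationary if $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon$.

### A. Sensing Model

A clean signal $s$ is observed as

$$x=s+(pq)^{-1/2}\,\Sigma^{1/2}\xi,\qquad \Sigma\succ0. \tag{1}$$

The coordinates of $\xi$ are i.i.d. with law $\nu$, independently of the signal and across samples. Throughout, $\nu$ has mean zero, variance one, and a finite exponential moment. The covariance in (1) is therefore that of [1] for every $\nu$. In scalar computations, $\xi$ denotes a single coordinate.

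We write $\gamma_T$ for the law and the density of $\mathcal N(0,T)$, and $\gamma=\gamma_1$. The symbol $Z$ denotes a standard Gaussian vector of the appropriate dimension, and $\|\cdot\|_{L^2}$ is the root mean square. Total variation (TV) takes values in $[0,1]$. Unless stated otherwise, limits are as $d\to\infty$ with $N$ and $\nu$ fixed, and constants may depend on $\nu$.

## III. Convergence Analysis

Our assumptions are the following.

*A1. Smoothness:* Each $f(\cdot,u)$ is $L$-smooth, and the initial model satisfies $F(\theta_0)-\inf F\le\Delta_F$.

*A2. Clean variance:* $\mathbb E_{s\sim P_n}\|\nabla f(\theta,s)-\nabla F_n(\theta)\|^2\le V$ for all $\theta$ and $n$.

*A3. Gaussian sensitivity:* For all $\theta$, $s$, and $t>0$,

$$\mathbb E\|\nabla f(\theta,s+\sqrt t\,\Sigma^{1/2}Z)-\nabla f(\theta,s)\|^2\le\kappa t. \tag{2}$$

**Remark 1.** Inequality (2) is assumption A3 of [1] for the covariances that the modality produces, with $\kappa=\sup_\theta\operatorname{tr}(\mathbf G(\theta)\Sigma)$. One could instead impose that trace bound for every covariance matrix, including those of rank one. This amounts to a Lipschitz condition, like assumption A5 of [2], and it covers every noise law. The resulting constant, however, no longer measures sensitivity to Gaussian noise. Our lower bounds show that it can be forced to exceed the best $\kappa$ in (2) by an unbounded factor.

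**Remark 2.** We do not use the first-order approximation A4 of [1], which sets the gradient bias to zero. The floors below come from that bias, so they are not divided by the dataset size. We also do not require the loss to be bounded above.

Put $\mathcal E=\kappa/(pq)$. Fix any $D=D(d)$ with $D\ge d^3$ and $\ln D=d^{o(1)}$. For a set $\mathcal V$ of noise laws, define the *penalty*

$$\Pi_d(\mathcal V)=\frac1{\mathcal E}\,\sup_f\ \inf_{\hat\theta}\ \sup_{(P_n),\ \nu\in\mathcal V}\mathbb E\|\nabla F(\hat\theta)\|^2 .$$

The suprema run over instances satisfying A1–A3 with $L\Delta_F\le d\,\mathcal E$ and $V\le d\,\mathcal E$. The infimum runs over all learners, which know $f$ and see all sensed data. The bounds on $L\Delta_F$ and $V$, together with $D\ge d^3$, make ordinary optimization and sampling errors vanish. We write $\Pi_d(\nu)$ for $\Pi_d(\{\nu\})$.

After whitening the features and dividing $f$ by $\sqrt{\mathcal E}$, we may take $\Sigma=I$ and $pq=\kappa=1$. Then A3 says that each map $\nabla f(\theta,\cdot)$ lies in the class $\mathcal G$ of measurable maps $g$ satisfying

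$$\|g(s+\sqrt tZ)-g(s)\|_{L^2}\le\sqrt t\qquad\text{for all }s\text{ and all }t>0.$$

### A. Perturbation Bounds

**Lemma 1.** For $g\in\mathcal G$, $s\in\mathbb R^d$, $T>0$, and a random vector $v$ with law $\mu$,

$$\|g(s+v)-g(s)\|_{L^2}\le\sqrt T\Big(1+\sqrt{2\,\mathrm{KL}(\mu\,\|\,\gamma_T^{\otimes d})}\Big).$$

*Proof.* The map $g_r=\mathbb E\,g(\cdot+\sqrt rZ)$ is smooth, lies in $\mathcal G$ by Jensen's inequality, and is uniformly within $\sqrt r$ of $g$. Letting $t\to0$ and using Fatou's lemma shows that its Jacobian has Frobenius norm at most one. Hence $g_r$, and therefore $g$, is 1-Lipschitz.

Talagrand's inequality [11] states that $W_2^2(\mu,\gamma_T^{\otimes d})\le 2T\,\mathrm{KL}(\mu\|\gamma_T^{\otimes d})$. Couple $v$ optimally with $\sqrt TZ$ and apply the triangle inequality. ∎

We let each device add an independent *dither* $\zeta$, possibly zero, to each sample. In round $i$, every device uses one fresh sample and the server sets

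$$\theta_{i+1}=\theta_i-\eta\sum_n w_n\nabla f(\theta_i,x_{n,i}+\zeta_{n,i}). \tag{3}$$

**Proposition 1.** Suppose $\mathbb E\|g(s+\xi+\zeta)-g(s)\|^2\le\Gamma$ for all $g\in\mathcal G$ and all $s$. If $\eta\le1/L$, then

$$\frac1D\sum_{i<D}\mathbb E\|\nabla F(\theta_i)\|^2\le\Gamma+\frac{2\Delta_F}{\eta D}+2L\eta(V+\Gamma).$$

Consequently $\Pi_d\le(1+o(1))\Gamma+o(1)$.

*Proof.* Given $\theta_i$, the aggregate in (3) has a mean $\bar g$ with $\|\bar g-\nabla F(\theta_i)\|^2\le\Gamma$, and its variance is at most $2(V+\Gamma)$. Smoothness and $L\eta\le1$ give

$$\mathbb E[F(\theta_{i+1})\mid\theta_i]\le F(\theta_i)-\tfrac\eta2\|\nabla F(\theta_i)\|^2+\tfrac\eta2\|\bar g-\nabla F(\theta_i)\|^2+L\eta^2(V+\Gamma).$$

Summing over $i$ proves the bound. For the last claim, take $\eta=1/(L\sqrt D)$ and output a uniformly chosen iterate. ∎

### B. Construction of Hard Losses

All converses use a scalar model and the same data law at every device. The loss is

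$$f(\theta,u)=\tfrac12(\theta-g(u))^2,\qquad\theta_0=0,$$

where $g\in\mathcal G$ and $|g|\le\sqrt d$. Such a loss is admissible, and $\nabla F(\theta)=\theta-\mathbb Eg(s)$.

Suppose two scenarios have values of $\mathbb Eg(s)$ that differ by $2a$, and the laws of their sensed datasets are within $\tau$ in TV. For any $\theta$, the two squared gradients average to at least $a^2$. Integrating against the minimum of the two laws gives

$$\Pi_d\ge(1-\tau)a^2. \tag{4}$$

It remains to find suitable maps $g$. The next lemma turns any test that works at Gaussian noise level $T$ into a member of $\mathcal G$ of size about $\sqrt T$. It uses spare coordinates $y$ to measure how much noise has already been added.

**Lemma 2.** Let $h:\mathbb R^\ell\to[-1,1]$ be measurable, $T>0$, $0<\delta<1$, and $d=K\ell+d'$ with $K,d'\ge1$. For $x=(x_1,\dots,x_K)\in(\mathbb R^\ell)^K$ and $r>0$, put

$$u(x,r)=\frac1K\sum_{j=1}^K\mathbb E\,h(x_j+\sqrt rZ).$$

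For real $r$, put $\phi(r)=(\sqrt{r^+}-\sqrt{\delta T})^+$ and $U(x,r)=\phi(r)u(x,r)$, with $U=0$ for $r\le\delta T$. For $y\in\mathbb R^{d'}$, define

$$g(x,y)=A^{-1}\,U\big(x,\;T-\|y\|^2/d'\big),\qquad A=1+K^{-1/2}+7\sqrt{\ell/(\delta d')}.$$

Then $g\in\mathcal G$ and $|g|\le\sqrt T$. Moreover, $U$ is Lipschitz in $r$ with constant $B=2\sqrt{\ell/(\delta T)}$.

*Proof.* Differentiating the Gaussian density gives

$$\|\nabla_xu\|\le(Kr)^{-1/2},\qquad|\partial_ru|\le\frac{\mathbb E\big|\|Z\|^2-\ell\big|}{2r}\le\frac{\sqrt{2\ell}}{2r}.$$

For $r>\delta T$ it follows that $|\partial_rU|\le(1+\sqrt{2\ell})/(2\sqrt r)\le B$. Clearly $|Ag|\le\sqrt T$, which settles the defining inequality of $\mathcal G$ for $t\ge4T$.

Let $t<4T$ and $(x',y')=(x,y)+\sqrt tZ$. Write $r=T-\|y\|^2/d'$ and $r'=T-\|y'\|^2/d'$.

Suppose first that $r\le0$, so that $U(x,r)=0$. If $Z_1$ is the component of $Z$ along $y$, then $\|y'\|/\sqrt{d'}\ge\sqrt T-\sqrt{t/d'}\,|Z_1|$. Thus $r'\le2\sqrt{Tt/d'}\,|Z_1|$, and $\|U(x',r')\|_{L^2}\le4\sqrt{\ell t/(\delta d')}\le A\sqrt t$.

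Suppose now that $r>0$. Then $r'$ has mean $r-t$ and variance at most $(4Tt+2t^2)/d'\le12Tt/d'$. Decompose

$$\begin{aligned}U(x',r')-U(x,r)={}&[U(x',r')-U(x',r-t)]\\&+\phi(r-t)\,[u(x',r-t)-u(x,r)]\\&+[\phi(r-t)-\phi(r)]\,u(x,r),\end{aligned}$$

where the second term is read as zero if $r-t\le\delta T$.

The first term has $L^2$ norm at most $B\sqrt{12Tt/d'}\le7\sqrt{\ell t/(\delta d')}$. In the second, the bracket has mean zero, and its variance is at most $t/(K(r-t))$ by the Gaussian Poincaré inequality. That term therefore has norm at most $\sqrt{t/K}$. The third is at most $\sqrt t$ in absolute value. The three bounds add to $A\sqrt t$. ∎

### C. Main Convergence Result

**Theorem 1.** Let $\nu\ne\gamma$, and let $k\ge3$ be the first order at which their moments differ. Then

$$\Pi_d(\{\gamma,\nu\})=\Theta(d^{1/k}),$$

and (3) without dither attains this order. Moreover, there are a loss and a data law for which the unique stationary point of the sensed population loss has $\|\nabla F\|^2\le\mathcal E$ under Gaussian noise, but $\|\nabla F\|^2=\Omega(d^{1/k})\,\mathcal E$ under $\nu$.

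*Proof.* Let $H_j$ be the probabilists' Hermite polynomials. The identity $T^{j/2}H_j(x/\sqrt T)=\mathbb E(x+i\sqrt TZ)^j$ gives, for $T\ge1$,

$$\mathbb E\,H_j\big((v+\sqrt{T-1}\,Z)/\sqrt T\big)=T^{-j/2}H_j(v). \tag{5}$$

Also, $\mathbb EH_j(\xi)=0$ for $1\le j<k$, while $c_k=\mathbb EH_k(\xi)\neq0$.

*Upper bound.* We first show that

$$\mathrm{KL}(\nu*\gamma_{T-1}\,\|\,\gamma_T)=O(T^{-k})\qquad(T\to\infty). \tag{6}$$

Mehler's formula states that $\sum_jr^jH_j(v)^2/j!=(1-r^2)^{-1/2}e^{rv^2/(1+r)}$. At $r=1/(2+v^2)$ this is less than 4. Hence, whenever $2+v^2\le T$,

$$\sum_{j\ge k}\frac{H_j(v)^2}{j!\,T^j}\le4\Big(\frac{2+v^2}{T}\Big)^k.$$

Let $\nu_0$ be $\nu$ conditioned on $2+\xi^2\le T$. The exponential moment gives $|\mathbb E_{\nu_0}H_j|\le e^{-\Omega(\sqrt T)}$ for $1\le j<k$. By (5), Parseval's identity, and Jensen's inequality,

$$\chi^2(\nu_0*\gamma_{T-1}\|\gamma_T)=\sum_{j\ge1}\frac{(\mathbb E_{\nu_0}H_j)^2}{j!\,T^j}=O(T^{-k}).$$

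By convexity of KL, the discarded values add at most $\mathbb E[1+\xi^2;\,2+\xi^2>T]=e^{-\Omega(\sqrt T)}$. This proves (6).

For $g\in\mathcal G$, the distance in $L^2$ from $g(s+\xi)$ to $g(s+\xi+\sqrt{T-1}Z)$ is at most $\sqrt T$. Lemma 1 and (6) then give

$$\|g(s+\xi)-g(s)\|_{L^2}\le\sqrt T\big(2+O(\sqrt{d/T^k})\big).$$

Take $T=d^{1/k}$ and apply Proposition 1. Gaussian noise has $\Gamma=1$, so the same algorithm serves both laws.

*Lower bound.* Let $\ell=\lfloor d/2\rfloor$ and $T=c_0d^{1/k}$. The statistic $\sum_{i\le\ell}H_k(X_i/\sqrt T)$ has mean zero under $\gamma_T^{\otimes\ell}$. By (5), it has mean $\ell c_kT^{-k/2}$ under $(\nu*\gamma_{T-1})^{\otimes\ell}$. Its variance is $O(\ell)$ under both. For small $c_0$, Chebyshev's inequality yields a test $h$ with values $\pm1$ whose mean is at most $-1/2$ under the first law and at least $1/2$ under the second.

Build $g$ from $h$ by Lemma 2, with $K=1$ and $\delta=1/4$, so that $A\le16$. Under either $\gamma^{\otimes d}$ or $\nu^{\otimes d}$, the quantity $\|y\|^2/d'$ has mean one and variance $O(1/d)$. Therefore

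$$A\,\mathbb Eg=\phi(T-1)\,\mathbb E\,h(x+\sqrt{T-1}Z)+O(B/\sqrt d),$$

and $B/\sqrt d=O(T^{-1/2})$. It follows that $\mathbb E_{\nu^{\otimes d}}g-\mathbb E_{\gamma^{\otimes d}}g=\Omega(\sqrt T)$.

Compare Gaussian signals sensed with noise $\nu$ against signals of law $\nu^{\otimes d}$ sensed with Gaussian noise. The observations have the same law, so (4) applies with $\tau=0$.

For the last claim, take Gaussian signals. Under Gaussian noise, the sensed minimizer is within 1 of $\mathbb E_{\gamma^{\otimes d}}g$, because $g\in\mathcal G$. Under $\nu$, it equals $\mathbb E_{(\nu*\gamma)^{\otimes d}}g$, which is within 1 of $\mathbb E_{\nu^{\otimes d}}g$ for the same reason. ∎

## IV. Optimal Sensing with a Known Noise Law

A device that knows $\nu$ can choose a dither that makes the total noise nearly Gaussian. Define

$$M(z)=\mathbb Ee^{z\xi},\qquad\mathcal O_\lambda=\{b+ia:\ a^2+b^2/2\le\lambda\},$$

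$$\Lambda=\sup\{\lambda:\ M\text{ converges absolutely and has no zero on }\mathcal O_\lambda\}\in(0,\infty].$$

### A. Dither Design

For $0<\lambda<\Lambda$, put $\beta=\sqrt{2\lambda}$ and $\alpha(b)=\sqrt{\lambda-b^2/2}$. The dither has i.i.d. coordinates with density $\rho$ proportional to

$$\rho_0(x)=\gamma_T(x)\int_{-\alpha(x/T)}^{\alpha(x/T)}\frac{\gamma_{1/T}(a)}{M(x/T+ia)}\,da\qquad(|x|\le\beta T), \tag{7}$$

and $\rho_0=0$ elsewhere.

**Proposition 2.** Let $T\to\infty$. Let $\lambda=\lambda(T)<\Lambda$ be bounded away from zero, and suppose $H=\max_{\mathcal O_\lambda}|M'/M|=o(\sqrt T)$. Then $\rho$ is a probability density for large $T$, and

$$\mathrm{KL}(\nu*\rho\,\|\,\gamma_T)\le e^{-(1-o(1))\lambda T}.$$

The hypotheses hold for every fixed $\lambda<\Lambda$.

*Proof.* Write $\lesssim$ for an inequality up to a factor $e^{o(\lambda T)}$, uniformly in the other variables. On $\mathcal O_\lambda$ we have $|M|^{\pm1}\le e^{H\beta}\lesssim1$. Hence $|\rho_0|\lesssim\gamma_T$.

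*Positivity.* The function $\rho_0$ is real by conjugate symmetry. For real $y$ with $y+ia\in\mathcal O_\lambda$,

$$\operatorname{Re}\big[M(y)/M(y+ia)\big]\ge2-e^{H|a|}.$$

The function $\gamma_{1/T}(a)(2-e^{H|a|})$ is positive for small $|a|$ and negative afterwards, and its integral over $\mathbb R$ tends to one. Its integral over every symmetric interval is therefore positive for large $T$. Thus $\rho_0>0$ on $|x|<\beta T$.

*Central region.* Let $\mu=\nu*\rho_0$, and for $|b|\le\beta$ define

$$\Psi(b,x)=\frac1{2\pi i}\int_{b-i\alpha(b)}^{b+i\alpha(b)}\frac{e^{Tz^2/2-zx}}{M(z)}\,dz .$$

Then $\rho_0(x)=\Psi(x/T,x)$ for $|x|\le\beta T$, and $\Psi(\pm\beta,\cdot)=0$. Fix $x=yT$ with $|y|\le\beta$. Let $y'$ be $y-\xi/T$ clipped to $[-\beta,\beta]$, so that $\mu(x)=\mathbb E\Psi(y',x-\xi)$.

If $y'$ is replaced by $y$, the expectation cancels $M$:

$$\mathbb E\Psi(y,x-\xi)=\gamma_T(x)\,\mathbb P\big(|Z|\le\alpha(y)\sqrt T\big).$$

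This differs from $\gamma_T(x)$ by at most $2\gamma_T(x)e^{-T\alpha(y)^2/2}\lesssim e^{-\lambda T/2}\sqrt{\gamma_T(x)}$.

By Cauchy's theorem, $\Psi(y',x-\xi)-\Psi(y,x-\xi)$ is an integral over the two arcs of $\partial\mathcal O_\lambda$ whose real parts lie between $y$ and $y'$. Consider a point $b\pm i\alpha(b)$ with $\sigma=b-y>0$; the case $b<y$ is symmetric. This point lies on the arcs only if $\xi\le-T\sigma$, and

$$\mathbb E[e^{b\xi};\ \xi\le-T\sigma]\le M(-\beta)\,e^{-T\sigma(b+\beta)}.$$

The expected modulus of its contribution is therefore $\lesssim e^{-TQ}$, where

$$Q=\tfrac12\alpha(b)^2-\tfrac12b^2+by+\sigma(b+\beta).$$

Substituting $y=b-\sigma$ and using $\sigma\le b+\beta$ gives

$$2Q-\tfrac12y^2=\lambda+\sigma\big(b+2\beta-\tfrac\sigma2\big)\ge\lambda .$$

The ellipse has perimeter $O(\beta)$. Combining the two errors,

$$(\mu-\gamma_T)^2/\gamma_T\lesssim e^{-\lambda T}\qquad\text{on }|x|\le\beta T. \tag{8}$$

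*Tails.* Since $\rho_0(x)\lesssim\gamma_T(x)\le e^{\lambda T\mp\beta x}$, we have $\mu(x)\lesssim e^{\lambda T-\beta|x|}$. Also $\ln(\mu/\gamma_T)\le O(\lambda T)+x^2/T$. Hence the integral of $\mu\ln^+(\mu/\gamma_T)+\gamma_T$ over $|x|>\beta T$ is $\lesssim e^{-\lambda T}$.

Together with (8) and the inequality $u\ln u-u+1\le(u-1)^2$, this yields

$$\int\Big(\mu\ln\frac{\mu}{\gamma_T}-\mu+\gamma_T\Big)\lesssim e^{-\lambda T}.$$

With $m_0=\int\rho_0$, the left side equals $m_0\,\mathrm{KL}(\nu*\rho\|\gamma_T)+(m_0\ln m_0-m_0+1)$. Both terms are nonnegative. So $m_0\to1$, and the claim follows. ∎

### B. Signals Hidden by the Noise

Call two laws $Q_\pm$ on $\mathbb R^n$ an *$(n,T,e)$ hiding pair* if

- $\mathrm{TV}(Q_+*\nu^{\otimes n},\,Q_-*\nu^{\otimes n})\le1/2$, and
- some test distinguishes $Q_+*\gamma_T^{\otimes n}$ from $Q_-*\gamma_T^{\otimes n}$ with both error probabilities at most $e$.

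**Lemma 3.** Fix $c>0$. Suppose that along a sequence of dimensions $d$ there are hiding pairs with $n\le d^{1-c}$, $e\le d^{-c}$, and $T\le d$. Then $\Pi_d(\nu)\ge(1-o(1))T$ along that sequence.

*Proof.* Let $m=\lceil\log_2(NDd)\rceil=d^{o(1)}$. To define $Q'_\pm$, choose signs $\sigma_1,\dots,\sigma_m$ uniformly subject to having product $\pm1$, and then draw from $Q_{\sigma_1}\otimes\dots\otimes Q_{\sigma_m}$. We have

$$Q'_+-Q'_-=2^{1-m}(Q_+-Q_-)^{\otimes m}.$$

So after noise $\nu$, the two laws are within $2^{-m}$ in TV. After Gaussian noise of variance $T$, the product $h$ of the $m$ test outputs recovers the sign with error at most $me=o(1)$.

Apply Lemma 2 with $\ell=mn$, $K=\lceil\ln d\rceil$, and $\delta=1/K$. Then $A\to1$. Under the data law $P_\pm$, draw the $K$ blocks of $x$ independently from $Q'_\pm$ and set $y=0$. This gives $\mathbb E_{P_\pm}g=\pm(1-o(1))\sqrt T$. The sensed datasets are within $NDK2^{-m}=o(1)$ in TV. Now use (4). ∎

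**Proposition 3.** The following bounds hold.

(a) If $M(i\omega)=0$ with $\omega>0$, then $\Pi_d(\nu)\ge(1-o(1))\ln d/\omega^2$.

(b) Fix $0<c<1/3$. Suppose that along a sequence of dimensions, $x=x(d)\to\infty$ and one of the intervals $\pm[x,x+1]$ has $\nu$-mass $\varrho\ge d^{-1+2c}$. Then along that sequence, $\Pi_d(\nu)\ge(1-3c-o(1))\,x^2/(2\ln d)$.

(c) If $M(z_0)=0$ and $M(\pm2|z_0|)<\infty$, then $\Pi_d(\nu)\ge(1-o(1))\ln d/(16|z_0|^2)$.

*Proof.* In each case we construct a hiding pair and apply Lemma 3.

(a) Fix $0<c<1/2$. Let $n=\lfloor d^{1-c}\rfloor$ and $T=(1-2c)\ln d/\omega^2$. Let $W\ge4n$ be a multiple of $2\pi/\omega$. Under $Q_\pm$, the coordinates are i.i.d. with density $(1\pm\cos\omega x)/W$ on $[0,W]$.

Since $\mathbb E\cos\omega(x-\xi)=0$, the two one-coordinate densities after noise $\nu$ differ by

$$\frac2W\,\mathbb E\Big[\cos\omega(x-\xi)\,\big(\mathbf 1_{[0,W]}(x-\xi)-\mathbf 1_{[0,W]}(x)\big)\Big].$$

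This has $L^1$ norm at most $4/W$. The TV between the product laws is therefore at most $2n/W\le1/2$.

After Gaussian noise, $\mathbb E\cos\omega X_i=\pm\frac12e^{-\omega^2T/2}$. By Hoeffding's inequality, the sign of $\sum_i\cos\omega X_i$ errs with probability at most $\exp(-ne^{-\omega^2T}/8)\le\exp(-d^c/16)$. Finally let $c\to0$.

(b) By reflection, assume the interval is $[x,x+1]$. Let $\pi_0$ be uniform on $[-5,5]$, and let $\pi_1$ be uniform on $[x,x+1]$. Put $n=\lceil16/\varrho\rceil$ and $Q_-=\pi_0^{\otimes n}$. Obtain $Q_+$ by redrawing one uniformly chosen coordinate from $\pi_1$.

The density of $\pi_1*\nu$ is at most one. By Chebyshev's inequality, at least $15/16$ of its mass lies in $I=[x-4,x+5]$. On $I$, the density of $\pi_0*\nu$ is at least $\varrho/10$. Conditioning $\pi_1*\nu$ on $I$ thus costs at most $1/16$ in TV and leaves a likelihood ratio of at most $11/\varrho$. Averaging over the $n$ positions gives $\chi^2\le11/(n\varrho)$. The total TV is at most $\frac1{16}+\frac12\sqrt{11/16}<\frac12$.

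Take $T=(1-3c)x^2/(2\ln d)$ and test whether $\max_iX_i>(1-c)x$. For large $d$ we have $n\le d^{1-c}$, and the two errors are at most

$$n\,e^{-((1-c)x-5)^2/(2T)}\le d^{-c}\qquad\text{and}\qquad e^{-c^2x^2/(2T)}\le d^{-c^2}.$$

The exponential moment forces $x=O(\ln d)$, so $T\le d$.

(c) Write $z_0=b+ia$ and $R=|z_0|$. Since $M>0$ on the real axis, $a\ne0$. By (a) and reflection, we may assume $b>0$. Set $T=\ln d/(16R^2)$ and $\varepsilon=e^{-8R^2T}$, and define

$$\psi(x)=R^{-1}\operatorname{Im}(z_0e^{-z_0x})\,\mathbf 1_{x>0},\qquad\pi_0(x)=\tfrac{3R}2e^{-3R|x|},$$

$$\pi_\pm=(1-\varepsilon/b)\,\pi_0+\varepsilon\big(e^{-bx}\mathbf 1_{x>0}\pm\psi\big).$$

These are probability densities for large $d$, because $\int\psi=0$ and $|\psi|\le e^{-bx}$. Take $Q_\pm=\pi_\pm^{\otimes n}$ with $n=\lfloor\varepsilon^{-2}e^{-R^2T/4}\rfloor\le d^{1-1/64}$.

*Under noise $\nu$.* We have $|\psi*\nu(x)|\le e^{-bx}\,|\mathbb E[e^{z_0\xi};\xi<x]|$. For $x<0$, bound this using $M(-2R)$. For $x\ge0$, use $M(z_0)=0$ to pass to the event $\xi\ge x$, and then use $M(2R)$. In both cases $|\psi*\nu(x)|\le Ce^{-2R|x|}$.

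Since $\pi_0*\nu\ge\pi_0\,\mathbb Ee^{-3R|\xi|}$, it follows that $\chi^2(\pi_+*\nu\,\|\,\pi_-*\nu)=O(\varepsilon^2)$. As $n\varepsilon^2\to0$, the TV between the product laws tends to zero.

*Under Gaussian noise.* For $x\ge6RT$,

$$\big|\psi*\gamma_T(x)-R^{-1}\operatorname{Im}(z_0e^{-z_0x+z_0^2T/2})\big|\le\int_{-\infty}^0e^{-bu}\gamma_T(x-u)\,du\le e^{-bx+b^2T/2-25R^2T/2}.$$

The main term oscillates at frequency $|a|$ with amplitude $e^{-bx+(b^2-a^2)T/2}$, which dominates this error. So there is an interval $I\subset[6RT,\,6RT+4\pi/|a|]$ of fixed length on which the probabilities under $\pi_\pm*\gamma_T$ differ by $\Omega(\varepsilon S)$, where

$$S=e^{-6bRT+(b^2-a^2)T/2}.$$

Both probabilities are

$$O\big(e^{-27R^2T/2}+\varepsilon e^{-6bRT+b^2T/2}\big)=O\big(S^2e^{-R^2T/2}\big),$$

where the last step uses $b\le R$ and $|a|\le R$. Count the coordinates that fall in $I$. By Chebyshev's inequality, this test has error $O(e^{-R^2T/2}/(n\varepsilon^2))=O(d^{-1/64})$. ∎

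### C. The Minimax Sensing Floor

**Theorem 2.** The penalty for a known law satisfies the following.

(i) $\Pi_d(\gamma)\to1$.

(ii) For every $\nu$, with $1/\infty=0$,

$$\frac1{32\Lambda}\le\limsup_{d\to\infty}\frac{\Pi_d(\nu)}{\ln d}\le\frac1\Lambda .$$

If $M$ is entire, the lower bound also holds for the lower limit.

(iii) If $\Lambda<\infty$ and $M(i\sqrt\Lambda)=0$, then $\Pi_d(\nu)=(1+o(1))\ln d/\Lambda$.

(iv) If $\nu$ is a standardized Poisson law, then $\Pi_d(\nu)=\Theta(\ln d/(\ln\ln d)^2)$.

The upper bounds in (ii)–(iv) are achieved by (3) with the dither (7).

*Proof.* (i) Proposition 1 with $\Gamma=1$ gives the upper bound. For the lower bound, apply Proposition 3(b) with $x=\sqrt{2(1-3c)\ln d}$, and let $c\to0$.

(ii) Fix $\lambda<\Lambda$ and $c>0$, and take $T=(1+c)\ln d/\lambda$. Proposition 2 gives $d\cdot\mathrm{KL}(\nu*\rho\|\gamma_T)\to0$. Lemma 1 then gives $\Gamma=(1+o(1))T$, and Proposition 1 proves the upper bound.

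For the lower bound, let $\Lambda<\lambda<\infty$. There is a point $z_0\in\mathcal O_\lambda$ at which $M$ vanishes or fails to converge absolutely. Its modulus $R$ satisfies $R^2\le2\lambda$.

If $M(\pm2R)<\infty$, then $z_0$ is a zero, and Proposition 3(c) gives a lower limit of at least $1/(16R^2)\ge1/(32\lambda)$. This case always applies when $M$ is entire.

Otherwise, for each $b'>2R$ there are arbitrarily large $x$ for which one of the intervals $\pm[x,x+1]$ has mass at least $e^{-b'x}$. Apply Proposition 3(b) with $d=\lceil e^{b'x/(1-2c)}\rceil$. Letting $c\to0$ and $b'\to2R$ gives an upper limit of at least $1/(8R^2)$. In either case, let $\lambda\to\Lambda$.

(iii) Combine (ii) with Proposition 3(a).

(iv) If the Poisson mean is $\mu_0$, then $M$ is entire and zero-free, with $M'/M=\sqrt{\mu_0}\,(e^{z/\sqrt{\mu_0}}-1)$. Choose $\beta=\frac13\sqrt{\mu_0}\ln T$. Then $H=O(T^{1/3})$ and $\lambda=\mu_0(\ln T)^2/18$. Taking $T=C\ln d/(\ln\ln d)^2$ with $C$ large gives $\lambda T\ge2\ln d$, and the upper bound follows as in (ii).

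The atom of $\nu$ at a large point $x$ has mass $e^{-O(x\ln x)}$. Proposition 3(b), with an atom near $c'\ln d/\ln\ln d$ for small $c'$, gives the lower bound. ∎

**Corollary 1.** The sequence $\Pi_d(\nu)$ is bounded if and only if $\nu$ is Gaussian.

*Proof.* The Gaussian case is Theorem 2(i). Conversely, suppose the sequence is bounded. By Theorem 2(ii), $M$ is entire and zero-free.

If $\nu$ were not sub-Gaussian, there would be intervals $\pm[x,x+1]$ with $x\to\infty$ and $\ln(1/\varrho)=o(x^2)$. Proposition 3(b), with $c=1/4$ and $d=\lceil\varrho^{-2}\rceil$, would then make $\Pi_d$ unbounded. So $M$ has order at most two. By Hadamard's factorization theorem it is the exponential of a quadratic, and $\nu=\gamma$. ∎

**Corollary 2 (Hardware achievability).** Let $\nu$ satisfy Theorem 2(iii). Suppose each device may choose $(p,q)$ adaptively from a fixed finite set, in which the largest product is $P^{\max}q^{\max}$. With $\mathcal E$ evaluated at that setting, the smallest $\epsilon$ that can be guaranteed over all admissible instances is

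$$(1+o(1))\,\frac{\kappa\,\ln d}{\Lambda\,P^{\max}q^{\max}}.$$

*Proof.* Always using the best setting achieves this value.

For the converse, each setting multiplies the normalized noise by some factor $a_j\ge1$. The hiding pair dilated by $a_j$ is hidden at that setting. It can be decoded at Gaussian variance $a_j^2T$, and hence at $T$ by a test that adds noise. In the proof of Lemma 3, take the parity of $m$ copies of each dilated pair, and let $h$ be the expected product of the test outputs. Every setting then reveals at most $K2^{-m}$ in TV per sample. Coupling the samples one at a time handles adaptivity. ∎

For such sensors, the worst-case floor at equal power and resolution is thus ordered by $\kappa/\Lambda$ rather than by the alignment $\kappa$ alone.

## V. Numerical Results

The table evaluates the theorems for common laws of unit variance. Its entries are asymptotic values, and no simulation is involved.

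| Noise law | $\Lambda$ | Law not given | Law given |
|---|---|---|---|
| Gaussian | $\infty$ | $\to1$ | $\to1$ |
| Uniform | $\pi^2/3$ | $\Theta(d^{1/4})$ | $\sim(3/\pi^2)\ln d$ |
| Binary $\pm1$ | $\pi^2/4$ | $\Theta(d^{1/4})$ | $\sim(4/\pi^2)\ln d$ |
| Gaussian plus uniform, with uniform variance $v>0$ | $\pi^2/(3v)$ | $\Theta(d^{1/4})$ | $\sim(3v/\pi^2)\ln d$ |
| Laplace | $1$ | $\Theta(d^{1/4})$ | between $\frac14\ln d$ and $\ln d$ |
| Centered exponential | $1/2$ | $\Theta(d^{1/3})$ | between $\frac12\ln d$ and $2\ln d$ |
| Standardized Poisson | $\infty$ | $\Theta(d^{1/3})$ | $\Theta(\ln d/(\ln\ln d)^2)$ |

The Laplace and exponential ranges hold up to factors $1+o(1)$. Their lower ends follow from Proposition 3(b) with $x=(1-3c)\ln d/b_0$, where the tail rate $b_0$ is $\sqrt2$ and $1$, respectively. The fourth row shows that any fixed share of quantization noise makes the penalty unbounded, however much thermal noise accompanies it.

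## VI. Conclusion

A sensing floor computed for Gaussian noise does not carry over to other noises of the same covariance. Ignoring the law costs a factor $\Theta(d^{1/k})$ in the worst case. Knowing the law and adding a matched dither lowers the factor to $O(\ln d)$, with an exact constant for quantization noise. Only the Gaussian has a bounded penalty. These are minimax statements, and a particular loss may be much less sensitive. The exact constant for laws outside Theorem 2(iii) remains open, as does the converse when the power can be varied over a continuum.
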